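\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Approximation Schemes for Multi-Trip Route Planning under Arbitrary Satisfaction Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Ambulance Bus Routing Problem, one capacitated vehicle brings individuals to a facility over several trips, and each individual's satisfaction is a non-increasing function of the arrival time. We give a deterministic polynomial-time approximation scheme for this problem in the Euclidean plane. It applies to arbitrary locations, every capacity, and every nonnegative satisfaction function, including hard deadlines, and it needs no extra speed or capacity. We also give such a scheme for the total waiting time, which corresponds to linear satisfaction, and for any nonnegative weighted sum of the ordered arrival times.
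\end{abstract}

\section{Introduction}
\label{Sec:Intro}

Approximation guarantees in routing are best understood when the objective is the distance driven, as in the Traveling Salesman Problem (TSP) and the Vehicle Routing Problem (VRP), or the time until each customer is visited, as in the Traveling Repairman Problem (TRP). Neither objective describes an evacuation. A person who has been picked up is not safe until the vehicle has returned to a shelter or a hospital. Every additional stop delays the people on board, and every early return delays the people still waiting.

\citet{cavdar} formalize this trade-off as the Ambulance Bus Routing Problem (ABRP). One vehicle makes consecutive trips from a facility, and an individual delivered at time $t$ has satisfaction $S(t)$. After showing that the problem is NP-hard, they replace each trip duration by a TSP length estimate and analyze the resulting model for uniformly dispersed individuals and linear $S$. Two questions remain. The first is whether one can efficiently find a plan that is provably close to the optimum of the routing problem itself. The second, which they name as a direction for research, is how to treat general satisfaction functions. The applications call for such functions. Before a hurricane, $S$ drops to zero at landfall, and after an earthquake it is a nonlinear survival curve.

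We answer both questions in the Euclidean plane. For every fixed $\eps>0$, we compute in polynomial time a plan that attains a fraction $1-\eps$ of the optimal total satisfaction. That is, we give a polynomial-time approximation scheme (PTAS). The locations and the capacity are arbitrary, and $S$ need only be nonnegative and non-increasing. We also give a PTAS for the total waiting time.

The main obstacle is that nearly shortest routes are not good enough. If $S$ is steep, a one percent delay can remove all of the satisfaction. We therefore move the error from the times to the numbers of individuals. We show that any constant number of phases of a plan can be reproduced together, with no increase in the duration of any phase and with the loss of at most an $\eps$ fraction of its passengers. A phase may consist of one trip or of very many, and the durations of the phases may differ by exponential factors. We then assemble a complete plan from such pieces.

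Section \ref{Sec:Lit} discusses earlier work and the ideas that we take from it. Section \ref{Sec:Def} defines the problem and states the main theorem. Section \ref{Sec:Soln} develops the algorithm, and Section \ref{Sec:Conc} gives its limitations and some open questions. The proofs are in the appendices.

\section{Literature Review}
\label{Sec:Lit}

Our result draws on approximation schemes for geometric routing and addresses a model from emergency response. We discuss these two streams in turn.

\emph{Approximation Schemes for Routing:} \citet{arora} and \citet{mitchell} give PTASs for the Euclidean TSP, and we use their framework of dynamic programming over a recursive dissection, with Arora's portals. \citet{sitters21} gives a PTAS for the TRP in the plane, and \citet{skachkov} give an efficient scheme for its weighted version in fixed dimension. Our treatment of waiting times uses Sitters's idea of restarting the solution at widely spaced times. \citet{chen} give a PTAS for orienteering, in which one uncapacitated path must visit as many points as possible within an exact length budget. Building on the notion of excess of \citet{blum}, they bound the error by the amount by which a path is longer than a polygon through a few of its vertices. We use this idea for trips that carry many individuals.

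For the unit-demand VRP in the plane with $N$ customers and capacity $C$, the schemes of \citet{haimovich}, \citet{asano}, and \citet{adamaszek} restrict $C$. The last of these decomposes the plane into rings around the depot, as we do. For arbitrary $C$, \citet{das} give a quasi-polynomial scheme. \citet{sitters25} reaches time $N^{O(\log\log N)}$ by a reduction to covering points with uncapacitated paths between given endpoints, and our pooled model follows the idea of that reduction. None of these schemes is polynomial for all $C$, so we prove what we need about capacities directly. We also use a geometric form of the linear grouping of \citet{fernandez}, and the representative sets of \citet{bodlaender}.

\emph{Emergency Response Routing:} \citet{bish} studies evacuation by bus. \citet{dikas} consider the transport of casualties to medical facilities, and \citet{jin} maximize the expected number of survivors. This work relies on integer programming and heuristics. Empirical survival functions are discussed by \citet{erkut} and \citet{mills}. The model of \citet{cavdar} rests on the tour length formula of \citet{beardwood}, and \citet{blanchard} give constant-factor probabilistic estimates for the TRP. When all individuals lie on one ray from the facility, the ABRP with linear satisfaction is the problem of minimizing total completion time on a bounded batch machine, for which \citet{cai} give a PTAS.

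We know of no earlier approximation scheme for the ABRP in the plane, even for linear satisfaction. Our setting combines three features that the schemes above treat separately: an arbitrary capacity, an objective that depends on all arrival times, and time limits that cannot be exceeded.

\section{Problem Description}
\label{Sec:Def}

The facility is at the origin. There are $N\ge2$ individuals, and individual $i$ is located at $x_i\in\mathbb{Z}^2\setminus\{0\}$, with coordinates less than $2^B$ in absolute value. Several individuals may share a location. We call the origin and the locations of the individuals \emph{sites}. One vehicle of capacity $C$ travels at unit speed.

A \emph{route} is a nonempty sequence of at most $C$ distinct individuals. Its \emph{load} is their number, and its \emph{duration} is the length of the closed polygon that starts at the origin and visits them in order. A \emph{plan} is a sequence of routes that contains each individual once. The routes are driven consecutively from time $0$, and the arrival time $A_i$ is the time at which the route of individual $i$ ends. Given a non-increasing function $S:[0,\infty)\to[0,\infty)$, the ABRP is
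\[
\textbf{[P1]}\qquad \text{Max}\quad \sum_{i=1}^N S(A_i)\quad\text{over all plans.}
\]
For example, if $S(t)=1$ for $t\le T$ and $S(t)=0$ afterward, then \textbf{[P1]} maximizes the number of individuals evacuated by the deadline $T$.

The linear function $S(t)=a-bt$ with $b>0$ takes negative values, and maximizing its sum amounts to minimizing $\sum_iA_i$. We treat this objective in a more general form. Let $A_{(1)}\le\dots\le A_{(N)}$ be the ordered arrival times, and let $\omega_1,\dots,\omega_N\ge0$ be given. The second problem is
\[
\textbf{[P2]}\qquad \text{Min}\quad \sum_{r=1}^N \omega_rA_{(r)}\quad\text{over all plans.}
\]
Equal weights give the total waiting time. Other weights give the time until a prescribed share of the individuals is delivered, or the mean wait of those served last. Placing all weight on $r=N$ gives the classical VRP.

We count arithmetic operations, comparisons, square roots, and evaluations of $S$ as single steps. Polynomial time means a number of steps that is polynomial in $N$ and $B$. The polynomial does not depend on $C$, $S$, or $\omega$.

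\begin{theorem}
\label{Thm:Main}
For every fixed $\eps>0$, there are deterministic polynomial-time algorithms that return
\begin{enumerate}
\item[(a)] a plan for \textbf{[P1]} whose value is at least $1-\eps$ times the optimum, and
\item[(b)] a plan for \textbf{[P2]} whose value is at most $1+\eps$ times the optimum.
\end{enumerate}
\end{theorem}

The proof, which uses the results of Section \ref{Sec:Soln}, is in Appendix \ref{Ap:Main}.

As in the integer programming formulation of \citet{cavdar}, any assignment of individuals to routes is allowed. Those authors also describe a \emph{request-order rule}, on which their approximate model is based: if $i<j$, then $i$ may not travel on a later route than $j$. The next proposition settles that variant. It also shows that the running time in part (a) cannot be expected to be polynomial in $1/\eps$.

\begin{proposition}
\label{Prop:Limits}
It is NP-hard to approximate \textbf{[P1]} within a factor $1-1/(2N)$. Under the request-order rule, it is NP-hard to approximate \textbf{[P1]} within any constant factor, while \textbf{[P2]} has a PTAS.
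\end{proposition}

The proof is in Appendix \ref{Ap:Limits}.

\section{Approximation Using Pooled Capacities}
\label{Sec:Soln}

A \emph{group} is a possibly empty set of routes. A \emph{$q$-block} is a sequence of $q$ groups in which no individual appears twice. It need not contain every individual. We write $n_g$ and $t_g$ for the total load and the total duration of group $g$. Groups will represent the phases of a plan. The central step is to construct a short list of blocks, which we call a \emph{menu}, that can stand in for all blocks. The menu does not depend on the objective.

\begin{theorem}
\label{Thm:Menu}
For fixed $q$ and $\eps>0$, one can compute in polynomial time a menu of $q$-blocks with the following property. For every $q$-block with loads $n_g$ and durations $t_g$, the menu contains
\begin{enumerate}
\item[(a)] a block with $(1-\eps)n_g\le n'_g\le n_g$ and $t'_g\le t_g$ for all $g$, and
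\item[(b)] a block with $n'_g=n_g$ and $t'_g\le(1+\eps)t_g$ for all $g$.
\end{enumerate}
\end{theorem}

We assume that $1/\eps\ge2$ is an integer and set
\[
\delta=\eps/50,\qquad \lambda=30q/\delta,\qquad \Lambda=2^\lambda,\qquad h_0=2\Lambda/\delta^2 .
\]
Let $H$ be the least power of two with $H\ge2q/\eps$. Constants hidden by $O(\cdot)$ may depend on $q$ and $\eps$. We first define a relaxation in which similar routes share their capacity. We then solve the relaxation and convert its solutions into plans.

\subsection{The Pooled Model}

For an \emph{offset} $o\in\{0,\dots,\lambda-1\}$, the circles around the origin with radii $2^{j\lambda+o}$, $j\in\mathbb{Z}$, define \emph{bands} of the form $\{x:\rho\le|x|<\Lambda\rho\}$. In a band with inner radius $\rho$, we fix a maximal set of its sites with pairwise distances greater than $\delta^2\rho$, and call them \emph{hubs}. A band has $O(1)$ hubs, and each of its sites is within $\delta^2\rho$ of one.

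A \emph{pool} belongs to one group and has an \emph{itinerary} $(z_1,\dots,z_{h+1})$ of sites, where $h\ge1$. Its $i$th \emph{leg} starts at $z_i$ and ends at $z_{i+1}$. There are two kinds of pools.
\begin{itemize}
\item There is one \emph{regular pool} for each group, each band, and each itinerary of hubs of that band with $h\le h_0$. Its $i$th leg may serve only individuals of that band who are within $2\delta\rho$ of $z_i$.
\item A \emph{pinned pool} has $z_1=z_{h+1}=0$, and its legs may serve anyone.
\end{itemize}
A \emph{setup} consists of an offset and a list of pinned pools with fewer than $H$ legs in total. There are $N^{O(1)}$ setups. Each has $O(1)$ regular pools per band and $O(N)$ legs altogether.

A \emph{pooled solution} gives each pool a \emph{frequency} $m\in\{0,\dots,N\}$, with $m=1$ for pinned pools. For each leg it specifies $m$ polygonal walks from the start of the leg to its end. Each individual is served by at most one walk. That walk must pass through the individual's location and belong to a leg that may serve the individual. The only capacity constraint is that
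\begin{equation}
\text{a pool of frequency $m$ serves at most $mC$ individuals in total.}
\label{Eq:Cap}
\end{equation}
The duration of a pool is the length of all its walks plus the \emph{radial cost} $m(|z_1|+|z_{h+1}|)$. The load $n_g$ and duration $t_g$ of a group are sums over its pools. Let $\Pi_g$ be the total length of the polygons formed by the pinned itineraries of group $g$. The \emph{slack} of the group is
\begin{equation}
\sigma_g=t_g-\Pi_g\ge0 .
\label{Eq:Slack}
\end{equation}
All of our errors will be proportional to the slack, which can be far smaller than the duration.

To \emph{pin} a route of a block, we mark some of its individuals and take as its itinerary the origin, the marked locations in order, and the origin again. Equation \eqref{Eq:Slack} then defines the slack of each group of the block. The next two propositions show that blocks and pooled solutions are nearly equivalent.

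\begin{proposition}
\label{Prop:Pool}
Consider a $q$-block with slacks $\sigma_g$ whose pinned routes have fewer than $H$ legs in total. For some setup with the same pinned itineraries, there is a pooled solution with the same group loads and with slacks at most $(1+\delta)^2(1+2\delta)\sigma_g$.
\end{proposition}

The proof is in Appendix \ref{Ap:Pool}.

\begin{proposition}
\label{Prop:Unpool}
A pooled solution with durations $t_g$ and slacks $\sigma_g$ can be converted in polynomial time into a $q$-block with the same group loads and with durations at most $t_g+2\delta\sigma_g$.
\end{proposition}

The proof is in Appendix \ref{Ap:Unpool}. It restores the vehicle capacity with at most one short detour per route.

\subsection{Solving the Pooled Model}

Call a pooled solution \emph{straight} if each walk goes directly from its start through the individuals it serves to its end. Straightening a solution does not increase any slack. In a straight solution, each leg is a multiset of at most $2N$ \emph{arcs}, which are directed segments between distinct sites.

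If a leg $\ell$ of a pinned pool has distinct endpoints, let $v_\ell$ be the unit vector from its start toward its end. For every other leg, let $v_\ell=0$. We give an arc of leg $\ell$ from $a$ to $b$ the \emph{cost}
\begin{equation}
c_\ell(a,b)=|b-a|-\langle v_\ell,b-a\rangle\ge0 .
\label{Eq:Cost}
\end{equation}
The inner products telescope along a walk. Hence $\sigma_g$ is the sum of the arc costs and the radial costs of group $g$.

A \emph{frame} is one of the $H$ coordinate systems obtained by rotating the axes about the origin through $j\pi/(2H)$, $0\le j<H$. In a given frame, a \emph{dissection} starts from the root square $[-2^{B+2},2^{B+2}]^2$. It repeatedly cuts a rectangle into two children along an axis-parallel line that contains no site, until every rectangle contains at most one site. All rectangles that arise are called \emph{cells}, and the \emph{size} of a cell is the length of its longer side. A band is \emph{open} at a cell if it has sites both inside and outside the cell. A pool and its legs are open if the pool is pinned or its band is open.

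Fix a straight solution, a dissection, and a positive integer $\mu$. For a cell $Q$ and a leg $\ell$, consider the $f$ arcs of $\ell$ that have exactly one endpoint in $Q$. Only open legs have such arcs. Each of them crosses the boundary of $Q$ once, and we assign it a \emph{gate} on that boundary.
\begin{itemize}
\item If $f\le4$, the gate of each arc is its exact crossing point.
\item If $f\ge5$, we place $\mu$ equally spaced \emph{portals} on the boundary, starting at a fixed corner, and treat entering and leaving arcs separately. We list the $f'$ arcs of one kind in their order along the boundary. We form $\mu$ bundles of $\lfloor f'/\mu\rfloor$ consecutive arcs, and each of the fewer than $\mu$ remaining arcs forms its own bundle. All arcs of a nonempty bundle receive the portal nearest to the crossing point of its first arc.
\end{itemize}
In the second case, the vector that records the net number of arcs entering at each portal has the form
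\begin{equation}
f_1\beta_1+f_2\beta_2+\beta_3,\qquad f_1,f_2\in\{0,\dots,2N\},\quad \beta_j\in\mathbb{Z}^\mu,\quad \|\beta_j\|_1\le2\mu .
\label{Eq:Profile}
\end{equation}
There are only $N^22^{O(\mu)}$ such vectors, which is polynomial when $\mu=O(\log N)$.

To \emph{reroute} an arc from $a$ to $b$, we replace it by a polygonal path through its gates. The path first takes the gates of the cells that contain $a$ but not $b$, from the innermost outward. It then takes those of the cells that contain $b$ but not $a$, from the outermost inward.

\begin{lemma}
\label{Lem:Dissect}
One can compute in polynomial time an integer $\mu=O(\log N)$ and, for each frame, a set $\Xi$ of $O(NB)$ axis-parallel lines with the following property. For every straight pooled solution, there are a frame and a dissection of depth $O(B)$ along lines of $\Xi$ such that at most two bands are open at any cell, and rerouting all arcs increases each $\sigma_g$ by at most $\delta\sigma_g/2$.
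\end{lemma}

The proof of the lemma is in Appendix \ref{Ap:Dissect}.

A dynamic program must also record which gates are connected inside a cell, and there are too many partitions of $\Theta(\log N)$ gates to store them all. We use the following known result. Two partitions of a set $U$ are called \emph{complementary} if their only common coarsening is $\{U\}$.

\begin{lemma}[\citealp{bodlaender}]
\label{Lem:Rank}
Given a family $\mathcal A$ of partitions of a finite set $U$, one can compute in time $|\mathcal A|\,2^{O(|U|)}$ a subfamily $\mathcal A'$ with at most $2^{|U|}$ members such that every partition complementary to some member of $\mathcal A$ is complementary to some member of $\mathcal A'$.
\end{lemma}

\begin{proposition}
\label{Prop:DP}
For any setup, one can compute in polynomial time a list of pooled solutions with the following property. For every pooled solution with slacks $\sigma_g$, the list contains one with the same group loads and with slacks at most $(1+\delta)\sigma_g$.
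\end{proposition}

The proof is in Appendix \ref{Ap:DP}.

\subsection{From Pooled Solutions to Plans}

The menu consists of the blocks that Proposition \ref{Prop:Unpool} produces from the lists of Proposition \ref{Prop:DP}, over all setups. Consider any $q$-block whose pinned routes have fewer than $H$ legs in total. By Propositions \ref{Prop:Pool}--\ref{Prop:DP}, the menu contains a block with the same loads and with
\begin{equation}
t'_g\le\Pi_g+(1+\delta)^3(1+2\delta)^2\sigma_g\le t_g+10\delta\sigma_g=t_g+\frac{\eps}{5}\sigma_g\qquad\text{for all }g.
\label{Eq:Key}
\end{equation}
Pinning no route gives Theorem \ref{Thm:Menu}(b). For part (a), we pin the routes with large loads so that giving up a few individuals saves the time $\eps\sigma_g/5$ in advance. The details are in Appendix \ref{Ap:Menu}.

A plan is formed by driving several blocks of the menu in sequence. The blocks are chosen independently and may contain the same individuals. Appendix \ref{Ap:Main} defines a conservative estimate of the objective that allows for such repetitions, and shows that the estimate can be optimized in polynomial time. Algorithm \ref{Alg:Scheme} summarizes the method. Its relative error is at most $7\eps$.

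\begin{algorithm}[h]
\caption{Approximation Scheme for the ABRP}
\label{Alg:Scheme}
\begin{algorithmic}[1]
\Require The locations, the capacity $C$, the objective, and $\eps$.
\Ensure A plan.
\State $q\gets2/\eps^2+1$; $\text{Menu}\gets\emptyset$
\For{each setup}
\State Compute the pooled solutions of Proposition \ref{Prop:DP}
\State Convert them into blocks by Proposition \ref{Prop:Unpool} and add these to Menu
\EndFor
\State Find the sequence of blocks from Menu with the best estimate (Appendix \ref{Ap:Main})
\State Skip repeated visits and append a separate route for each unserved individual
\end{algorithmic}
\end{algorithm}

\section{Conclusions and Future Work}
\label{Sec:Conc}

We have shown that the ABRP in the plane can be approximated to any fixed accuracy in polynomial time, for every capacity and every nonnegative non-increasing satisfaction function. No assumption on the distribution of the individuals is needed. A single menu of blocks serves all of these objectives, so a revised survival curve or deadline requires only the last two steps of the algorithm to be repeated.

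The result is theoretical. The degree of the polynomial is doubly exponential in a power of $1/\eps$, and we have not implemented the method. A running time of the form $f(\eps)N^{c}$ with an absolute constant $c$ would be a step toward practical use. Two of our arguments also have clear limits. The count in \eqref{Eq:Profile} relies on cell boundaries being one-dimensional, and the assembly of blocks relies on all individuals sharing one satisfaction function. Triage classes with different survival curves, and fleets of several vehicles, are natural next cases.

\begin{thebibliography}{99}

\bibitem[Adamaszek et~al.(2010)]{adamaszek}
Adamaszek, A., A. Czumaj, and A. Lingas (2010). PTAS for $k$-tour cover problem on the plane for moderately large values of $k$. \emph{International Journal of Foundations of Computer Science} 21, 893--904.

\bibitem[Arora(1998)]{arora}
Arora, S. (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. \emph{Journal of the ACM} 45, 753--782.

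\bibitem[Asano et~al.(1997)]{asano}
Asano, T., N. Katoh, H. Tamaki, and T. Tokuyama (1997). Covering points in the plane by $k$-tours: Towards a polynomial time approximation scheme for general $k$. In \emph{Proceedings of STOC}, 275--283.

\bibitem[Beardwood et~al.(1959)]{beardwood}
Beardwood, J., J. H. Halton, and J. M. Hammersley (1959). The shortest path through many points. \emph{Proceedings of the Cambridge Philosophical Society} 55, 299--327.

\bibitem[Bish(2011)]{bish}
Bish, D. R. (2011). Planning for a bus-based evacuation. \emph{OR Spectrum} 33, 629--654.

\bibitem[Blanchard et~al.(2022)]{blanchard}
Blanchard, M., A. Jacquillat, and P. Jaillet (2022). Probabilistic bounds on the $k$-traveling salesman problem and the traveling repairman problem. arXiv:2211.11063.

\bibitem[Blum et~al.(2007)]{blum}
Blum, A., S. Chawla, D. R. Karger, T. Lane, A. Meyerson, and M. Minkoff (2007). Approximation algorithms for orienteering and discounted-reward TSP. \emph{SIAM Journal on Computing} 37, 653--670.

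\bibitem[Bodlaender et~al.(2015)]{bodlaender}
Bodlaender, H. L., M. Cygan, S. Kratsch, and J. Nederlof (2015). Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. \emph{Information and Computation} 243, 86--111.

\bibitem[Cai et~al.(2002)]{cai}
Cai, M., X. Deng, H. Feng, G. Li, and G. Liu (2002). A PTAS for minimizing total completion time of bounded batch scheduling. In \emph{Proceedings of IPCO}, 304--314.

\bibitem[\c{C}avdar et~al.(2024)]{cavdar}
\c{C}avdar, B., J. Geunes, X. Nie, and Y. Wang (2024). Approximate solutions for multi-trip route planning in time-sensitive situations. arXiv:2407.00173.

\bibitem[Chen and Har-Peled(2008)]{chen}
Chen, K. and S. Har-Peled (2008). The Euclidean orienteering problem revisited. \emph{SIAM Journal on Computing} 38, 385--397.

\bibitem[Das and Mathieu(2015)]{das}
Das, A. and C. Mathieu (2015). A quasipolynomial time approximation scheme for Euclidean capacitated vehicle routing. \emph{Algorithmica} 73, 115--142.

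\bibitem[Dikas and Minis(2016)]{dikas}
Dikas, G. and I. Minis (2016). Solving the bus evacuation problem and its variants. \emph{Computers \& Operations Research} 70, 75--86.

\bibitem[Erkut et~al.(2008)]{erkut}
Erkut, E., A. Ingolfsson, and G. Erdo\u{g}an (2008). Ambulance location for maximum survival. \emph{Naval Research Logistics} 55, 42--58.

\bibitem[Fernandez de la Vega and Lueker(1981)]{fernandez}
Fernandez de la Vega, W. and G. S. Lueker (1981). Bin packing can be solved within $1+\eps$ in linear time. \emph{Combinatorica} 1, 349--355.

\bibitem[Garey et~al.(1976)]{garey}
Garey, M. R., R. L. Graham, and D. S. Johnson (1976). Some NP-complete geometric problems. In \emph{Proceedings of STOC}, 10--22.

\bibitem[Haimovich and Rinnooy Kan(1985)]{haimovich}
Haimovich, M. and A. H. G. Rinnooy Kan (1985). Bounds and heuristics for capacitated routing problems. \emph{Mathematics of Operations Research} 10, 527--542.

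\bibitem[Jin et~al.(2015)]{jin}
Jin, S., S. Jeong, J. Kim, and K. Kim (2015). A logistics model for the transport of disaster victims with various injuries and survival probabilities. \emph{Annals of Operations Research} 230, 17--33.

\bibitem[Mills et~al.(2013)]{mills}
Mills, A. F., N. T. Argon, and S. Ziya (2013). Resource-based patient prioritization in mass-casualty incidents. \emph{Manufacturing \& Service Operations Management} 15, 361--377.

\bibitem[Mitchell(1999)]{mitchell}
Mitchell, J. S. B. (1999). Guillotine subdivisions approximate polygonal subdivisions: A simple polynomial-time approximation scheme for geometric TSP, $k$-MST, and related problems. \emph{SIAM Journal on Computing} 28, 1298--1309.

\bibitem[Sitters(2021)]{sitters21}
Sitters, R. (2021). Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. \emph{SIAM Journal on Computing} 50, 1580--1602.

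\bibitem[Sitters(2025)]{sitters25}
Sitters, R. (2025). An $n^{O(\log\log n)}$ time approximation scheme for capacitated VRP in the Euclidean plane. arXiv preprint.

\bibitem[Skachkov and Dorn(2026)]{skachkov}
Skachkov, D. and Y. Dorn (2026). An efficient polynomial-time approximation scheme for the weighted Euclidean minimum latency problem in fixed dimension. arXiv:2611.15425.

\end{thebibliography}

\appendix

\section{Proof of Proposition \ref{Prop:Limits}}
\label{Ap:Limits}

\begin{proof}
It is NP-hard to decide whether $n+1$ distinct integer points have a Euclidean tour of length at most a given $T$ \citep{garey}. Place the facility at one point and individuals $1,\dots,n$ at the others. Let $C=N$, and let $S$ be the indicator function of $[0,T]$. Routes can be concatenated and shortcut, so these $n$ individuals can all be delivered by time $T$ exactly when the tour exists. With $N=n$, the optimum is therefore $N$ if the tour exists and at most $N-1$ otherwise.

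Under the request-order rule, add individuals $n+1,\dots,n^2$ at the location of individual $n$. The optimum is $n^2$ if the tour exists. Otherwise no individual with index $n$ or higher arrives by time $T$, and the optimum is less than $n$.

Finally, under this rule each route serves an interval $P+1,\dots,P'$ of indices with $P'-P\le C$. A route of duration $t$ on this interval contributes $t\sum_{r>P}\omega_r$ to \textbf{[P2]}. We compute a $(1+\eps)$-approximate tour for each interval by the scheme of \citet{arora} and solve a shortest path problem on $P\in\{0,\dots,N\}$.
\end{proof}

\section{Proof of Proposition \ref{Prop:Pool}}
\label{Ap:Pool}

\begin{proof}
Each pinned route becomes a pinned pool without change. A marked individual is served by the leg that ends at that individual. We modify the unpinned routes in three steps. Their total duration in group $g$ is at most $\sigma_g$, so it suffices to show that it grows by a factor of at most $(1+\delta)^2(1+2\delta)$.

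\emph{Splitting by bands.} Consider a route of duration $t$ whose farthest individual is at distance $r\le t/2$ from the origin. Fix an offset and a band that contains an individual of the route. The route meets the closure of the band in finitely many pieces. Each piece ends on boundary circles of the band whose radii are at most $r$. Let $J$ consist of the boundary circles of radius at most $r$, together with a segment from each of them to the origin.

The pieces and $J$ form a connected graph whose vertices of odd degree all lie in the connected subgraph $J$. Doubling a suitable subset of the edges of $J$ makes all degrees even. Shortcutting an Euler tour then gives a route for the individuals of the original route in this band. Each circle borders two bands and $4(2\pi+1)<30$. The new routes therefore have total duration at most $t$ plus $30$ times the sum of the radii $2^{j\lambda+o}\le r$.

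Summed over all offsets, these radii total at most $2r\le t$. For a uniformly random offset, the expected relative increase in each group that has unpinned routes is thus at most $30/\lambda=\delta/q$. For some offset, the relative increases sum to at most $\delta$, so each is at most $\delta$.

\emph{Limiting the number of legs.} Consider a route of duration $t$ whose individuals lie in one band with inner radius $\rho$. Divide its individuals into consecutive \emph{stretches}. A stretch begins with the first individual not yet used and contains all following individuals within distance $\delta\rho$ of that one, measured along the route. If there are $h$ stretches, then
\begin{equation}
t\ge2\rho+(h-1)\delta\rho\ge(h+1)\delta\rho .
\label{Eq:Stretch}
\end{equation}
Break the route by returning to the origin after every $h_0$ stretches. This adds at most $2\Lambda\rho h/h_0=\delta^2\rho h\le\delta t$. Each resulting route has at most $h_0$ stretches.

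\emph{Inserting hubs.} Take a resulting route, with duration $t$ and $h$ stretches. Just before the first individual of stretch $i$, insert the hub $z_i$ nearest to that individual. After the last individual of the route, insert the nearest hub $z_{h+1}$. By \eqref{Eq:Stretch}, this adds at most $2\delta^2\rho(h+1)\le2\delta t$. Every individual of stretch $i$ is within $\delta\rho+\delta^2\rho\le2\delta\rho$ of $z_i$.

Let the frequency of a regular pool be the number of routes in its group that have its itinerary. The routes are nonempty and disjoint, so this number is at most $N$. Each route has load at most $C$, so \eqref{Eq:Cap} holds.
\end{proof}

\section{Proof of Proposition \ref{Prop:Unpool}}
\label{Ap:Unpool}

\begin{proof}
The walks of a pinned pool already form one trip of load at most $C$. Consider a regular pool with frequency $m\ge1$ and $h$ legs, in a band with inner radius $\rho$. Choosing one walk from each leg and joining the two ends to the origin gives a trip. Let $a_i$ and $b_i$ be the smallest and largest loads of a walk on leg $i$. By \eqref{Eq:Cap}, $\sum_ia_i\le C$. If $\sum_ib_i\le C$, we combine the walks into $m$ trips arbitrarily.

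Otherwise, let $i$ be the first index for which
\[
e=b_1+\dots+b_i+a_{i+1}+\dots+a_h-C
\]
is positive. Then $e\le b_i-a_i$, so the heaviest and lightest walks on leg $i$ are different. Let $y$ be the location of the $e$th individual on the heaviest walk. Insert there a detour from $y$ to $z_i$ and back, of length at most $4\delta\rho$. The walk now begins with a closed loop at $z_i$ that serves $e$ individuals. Move this loop to the beginning of the lightest walk on leg $i$.

Combine the shortened walk with the heaviest walks on legs $1,\dots,i-1$ and the lightest walks on legs $i+1,\dots,h$. This trip has load exactly $C$. After its removal, each leg has $m-1$ walks and the pool serves at most $(m-1)C$ individuals, so we can repeat the argument.

The detours add at most $4\delta\rho m$, while the radial cost of the pool is at least $2\rho m$. The radial costs of group $g$ sum to at most $\sigma_g$, which gives the stated bound. Finally, we discard empty trips and shortcut the others to routes.
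\end{proof}

\section{Proof of Lemma \ref{Lem:Dissect}}
\label{Ap:Dissect}

\begin{proof}
\emph{Choosing the frame.} Let $\theta=\pi/(4H)$. A nonzero vector makes an angle less than $\theta$ with a coordinate axis in at most one frame. Fewer than $H$ legs have $v_\ell\ne0$. We can thus choose a frame in which each such $v_\ell$ makes an angle of at least $\theta$ with both axes.

Call an axis-parallel line \emph{congested} for an arc $e$ if it strictly separates the endpoints of $e$ and also those of another arc of the same leg. Parallel copies count as different arcs. Let $\chi(e)$ be the measure of the set of coordinates of vertical lines congested for $e$, plus the same measure for horizontal lines. Let $\chi_g$ be the sum of $\chi(e)$ over the arcs of group $g$. We claim that
\begin{equation}
\chi_g\le\frac{6\sigma_g}{1-\cos\theta}.
\label{Eq:Congestion}
\end{equation}
If $v_\ell=0$, then $\chi(e)\le\sqrt2\,c_\ell(e)$ for each arc of $\ell$. Otherwise the leg is a single walk. Call an arc backward if its horizontal component has the sign opposite to that of $v_\ell$. A backward arc makes an angle of at least $\theta$ with $v_\ell$, so its length is at most $c_\ell(e)/(1-\cos\theta)$. On a vertical line that contains no site, the number of forward crossings exceeds the number of backward crossings by $0$ or $1$. If there are at least two crossings, then at least a third of them are backward. Integrating over the vertical lines, and arguing likewise for the horizontal ones, gives \eqref{Eq:Congestion}.

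\emph{A random dissection.} Consider a cell of size $s$ with at least two sites. Sites are at least $1$ apart, so $s\ge1/2$. We cut perpendicular to a longer side. Draw a coordinate $\xi$ uniformly from the middle third of that side, excluding the interval $(-s/12,s/12)$. The remaining set has measure at least $s/6$. Let $l$ be the integer with $2^l\le s/24<2^{l+1}$. The site coordinates and the multiples of $2^l$ divide the axis into intervals, and we cut at the midpoint of the interval that contains $\xi$.

Almost surely, this cut separates the sites in the same way as $\xi$. Hence, given the cell,
\begin{equation}
\Pr[\text{the cut is congested for }e]\le6\chi(e)/s .
\label{Eq:Prob}
\end{equation}
The cut is within $48\cdot2^l$ of a site coordinate, and $l$ takes $O(B)$ values. All possible cuts therefore lie in a set $\Xi$ of $O(NB)$ lines that depends only on the sites and the frame.

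The cut is within $s/48$ of $\xi$, so it lies in the middle half of the side. Sizes therefore shrink to at most $3/4$ of their value every two levels, and the depth is $O(B)$. For a chain of nested cells and any $s>0$, the sizes that are at most $s$ sum to at most $8s$. Similarly, the reciprocals of the sizes that exceed $s$ sum to at most $8/s$.

The cut of a cell of size $s$ is also at distance at least $s/12-s/48=s/16$ from the origin. Every side of a cell lies on the cut of an ancestor or on the boundary of the root. So the boundary of a cell of size $s$ is at some distance $d\ge s/16$ from the origin, and its points have norms between $d$ and $d+\sqrt2s\le24d$. Since $\Lambda\ge24$, the boundary meets at most two bands. A band is connected, so every open band meets the boundary. Hence at most two bands are open.

\emph{The cost of rerouting.} Consider a cell $Q$ of size $s$ and a leg with $f\ge5$ crossing arcs. The perimeter of $Q$ is at most $4s$. Moving $f'$ crossing points to the first crossing points of their bundles takes total distance at most $\lfloor f'/\mu\rfloor\,4s$. Moving them on to the portals takes at most $2s/\mu$ each. The total distance from crossing points to gates is thus at most $6fs/\mu$. For $f\le4$ it is zero.

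The crossing points of an arc occur along it in the order in which the rerouted path takes its gates. Rerouting therefore adds at most twice the total distance from crossing points to gates. So the pair consisting of $Q$ and this leg accounts for an increase of at most $12fs/\mu$.

Among the $f$ arcs, at least $f-4\ge f/5$ cross a side of $Q$ that another of them also crosses. Charge $60s/\mu$ to each pair $(e,a)$, where $e$ is such an arc and $a$ is its endpoint in $Q$. The side in question lies on the cut of an ancestor of $Q$, and that cut is congested for $e$. Let $s^*(e,a)$ be the largest size of a cell that contains $a$ and whose cut is congested for $e$, or $0$ if there is none. Summing over the chain of cells that contain $a$, we find that $\sigma_g$ increases by at most
\begin{equation}
\frac{480}{\mu}\sum_{(e,a)}s^*(e,a),
\label{Eq:Charge}
\end{equation}
where $e$ ranges over the arcs of group $g$ and $a$ over the two endpoints of $e$.

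If $\chi_g=0$, no line is congested for an arc of the group and the sum is zero. Otherwise, let $E=O(N^2)$ bound the number of arcs, and put $s_1=\chi_g/E$ and $s_2=400q\chi_g$. We distinguish three ranges.
\begin{itemize}
\item The terms with $s^*\le s_1$ total at most $2\chi_g$.
\item By \eqref{Eq:Prob}, applied at each level of each chain, the probability that some term exceeds $s_2$ is at most $\sum_{(e,a)}6\chi(e)\cdot8/s_2=96\chi_g/s_2<1/(4q)$.
\item Each chain has $O(\log N)$ cells with sizes in $(s_1,s_2]$. By \eqref{Eq:Prob}, each of them contributes at most $6\chi(e)$ in conditional expectation. The terms in this range thus have expected total $O(\chi_g\log N)$. By Markov's inequality, their total is $O(\chi_g\log N)$ with probability at least $1-1/(4q)$.
\end{itemize}
With probability at least $1/2$, the sum in \eqref{Eq:Charge} is $O(\chi_g\log N)$ for all $q$ groups at once. By \eqref{Eq:Congestion}, taking $\mu$ to be a sufficiently large constant multiple of $\log N$ makes \eqref{Eq:Charge} at most $\delta\sigma_g/2$ for every $g$. A suitable dissection therefore exists.
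\end{proof}

\section{Proof of Proposition \ref{Prop:DP}}
\label{Ap:DP}

\begin{proof}
Fix a pooled solution, which we call the \emph{target}. We may assume that it is straight, and we reroute it along the dissection of Lemma \ref{Lem:Dissect}. The algorithm tries every frame, so we may assume that it works in the right one.

\emph{Networks.} A \emph{network} consists of frequencies, an assignment of individuals to legs that may serve them, and a directed multigraph with a special vertex $*$. Every other vertex belongs to one leg and has a position in the plane. Arcs join vertices of the same leg and have the cost \eqref{Eq:Cost}.

A leg has at most one \emph{site vertex} at each site, and it has one wherever it serves an individual. If its frequency $m$ is positive, it also has site vertices at its start and end. These have supplies $m$ and $-m$, or supply $0$ if they coincide, and the start is joined to $*$ by a free link that does not count as an arc. All other supplies are zero. The \emph{imbalance} of a vertex is its out-degree minus its in-degree minus its supply. A network is \emph{feasible} if it is connected when directions are ignored, all imbalances are zero, and \eqref{Eq:Cap} holds.

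In a feasible network, a leg with $m=0$ has no vertices. A leg with $m\ge1$ is connected, because it is joined to $*$ at only one vertex. Add $m$ arcs from its end to its start, take an Euler tour, and delete the added arcs. This gives $m$ walks from the start to the end. A feasible network thus yields a pooled solution whose slacks are its arc and radial costs, summed by group.

Conversely, the rerouted target is a feasible network if we create one vertex for each leg, cell, and gate that is used. We assign each of its arcs to a cell. A leaf cell receives the arcs between its site vertices and its gates. Any other cell receives the arcs between gates of its two children, and those between a gate of a child and one of its own gates.

\emph{Rounding.} For integer vectors $u$ and $w$ with $O(B)$ bits, $|u||w|-\langle u,w\rangle$ is the square root of an integer minus an integer. It is therefore zero or at least $2^{-O(B)}$. Hence each slack $\sigma_g$ of the straight target is zero or lies between $2^{-O(B)}$ and $N^{O(1)}2^{O(B)}$. By trying polynomially many values, we may assume that we know $\hat\sigma_g$ with $\sigma_g\le\hat\sigma_g\le2\sigma_g$ for every $g$.

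Let $E'=O(N^2B)$ bound the number of arcs and pools of the rerouted target. In group $g$, round every arc cost and radial cost up to a multiple of $\delta\hat\sigma_g/(4E')$. If $\hat\sigma_g=0$, forbid positive costs instead. The rounded cost of group $g$ in the rerouted target is at most
\[
(1+\delta/2)\sigma_g+\delta\hat\sigma_g/4\le(1+\delta)\sigma_g .
\]
We discard any partial solution in which this cost exceeds $2\hat\sigma_g$. The vector of rounded group costs then takes polynomially many values.

\emph{Fragments.} We consider all rectangles that are bounded by lines of $\Xi$ or sides of the root and have at most two open bands. Each has $O(1)$ open legs. For each such rectangle $Q$, we store parts of networks called \emph{fragments}. The \emph{signature} of a fragment records
\begin{itemize}
\item the frequency of each open pool and the number of individuals it serves in $Q$;
\item the load and rounded cost of each group within the fragment; and
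\item for each open leg, its gates on the boundary of $Q$ and their imbalances.
\end{itemize}
The last item must take one of two forms. In the first, there are at most four gates, each on a segment between a site inside $Q$ and a site outside, with imbalances between $-4$ and $4$. In the second, the gates are a subset of the portals and the imbalances are as in \eqref{Eq:Profile}. The root has no gates. Since $\mu=O(\log N)$, there are polynomially many signatures.

We process the rectangles in order of increasing area. A rectangle without sites has the single fragment $\{*\}$. For any other rectangle $Q$, we carry out the following steps in all possible ways.
\begin{enumerate}
\item If $Q$ has at least two sites, choose a cut and a stored fragment for each child. They must agree on the frequencies of the pools open in both. Take their union, identifying the two copies of $*$.

If $Q$ has one site, consider the pinned pools and the pools of the band of that site, if it has one. Choose their frequencies and the number of individuals at the site that each eligible leg serves. Create the required site vertices and links. Include the radial cost of each pool whose itinerary begins at this site.

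In both cases, choose the gates of $Q$ and their desired imbalances, and add these gates as new vertices. Let $W$ consist of $*$, the new gates, and the children's gates or the site vertices. Then $|W|=O(\log N)$.
\item Add at most $|W|$ arcs between vertices of $W$, one at a time.
\item For each leg, add an acyclic integer flow of minimum rounded cost on its vertices in $W$. The flow must give the new gates their desired imbalances and all other vertices imbalance zero. Discard the result if no such flow exists.
\item Keep the result only if \eqref{Eq:Cap} holds and every component contains $*$ or a gate of $Q$.
\end{enumerate}
Every fragment kept for the root is a feasible network. We output the corresponding pooled solutions.

\emph{Pruning.} After Step 1 and after each addition in Step 2, we divide the intermediate results into classes. A class is determined by the children's signatures, the other choices of Step 1, the number of added arcs, their rounded cost in each group, and the change they have made to the imbalances. This change is an integer vector on $W$ with $\ell_1$-norm at most $2|W|$, so it has $2^{O(|W|)}=N^{O(1)}$ possible values. There are thus polynomially many classes.

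The components of an intermediate result define a partition of $W$. In each class, we apply Lemma \ref{Lem:Rank} to these partitions and retain one result for each partition that it returns. After Step 4, we do the same for each signature, with $U$ consisting of $*$ and the gates of $Q$. Every stored family then has polynomial size. A fragment is built from $O(|\Xi|^2)$ rectangles, each contributing polynomially many arcs. Hence the algorithm runs in polynomial time.

\emph{Correctness.} Follow the dissection of the target from the leaves upward. We maintain a feasible network, initially the rerouted target, in which the parts already processed have been replaced by stored objects. Its group loads will not change, and its rounded group costs will not increase.

At a cell $Q$, make the choices of Step 1 as the current network does. The gates of $Q$ and their imbalances are those of the target, so they have one of the two allowed forms. In Step 2, add a spanning forest of the arcs assigned to $Q$. The remaining arcs assigned to $Q$ form a feasible flow for Step 3. Replacing them by the computed flow preserves the imbalances and does not increase the cost of any leg. It also preserves connectivity, because the forest remains. The tests of Step 4 pass because the current network is feasible.

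Suppose that pruning removes the object in use. This object meets the rest of the network only in the set $U$ to which Lemma \ref{Lem:Rank} is applied, and every component of either part meets $U$. The network is connected, so the two parts induce complementary partitions of $U$. By the lemma, some retained object in the same class also induces a partition complementary to that of the rest. All of its components meet $U$, so substituting it keeps the network connected. The class fixes the imbalances, the group loads and costs, and the frequency and load of every pool shared with the rest. The new network is therefore feasible and has the same loads and costs.

At the root, we obtain a stored feasible network with the loads of the target and with rounded costs at most $(1+\delta)\sigma_g$. Its true costs are no larger.
\end{proof}

\section{Proof of Theorem \ref{Thm:Menu}}
\label{Ap:Menu}

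\begin{proof}
Part (b) is \eqref{Eq:Key} with no pinned routes. For part (a), we treat each nonempty group $g$ as follows. Let $b=\lfloor\eps n_g\rfloor$. Pin each route whose load exceeds $b$ by marking every $(b+1)$th individual on it. Since $b+1>\eps n_g$, the group has fewer than $1/\eps$ marks. Every pinned route has a mark, so the group has fewer than $2/\eps$ legs, and the block has fewer than $H$. Each leg has at most $b$ unmarked individuals.

Each unpinned route has load at most $b$. Merge these routes into sets of total load at most $b$ until no two sets can be merged. Any two sets then have combined load greater than $\eps n_g$, so there are at most $2/\eps+1$ sets.

The slack $\sigma_g$ is now a sum of at most $4/\eps+1\le5/\eps$ nonnegative terms. Each set contributes its duration, and each leg contributes its length minus the distance between its endpoints. Take the largest term, and delete the routes of that set or the unmarked individuals of that leg. The load falls by at most $b\le\eps n_g$. The pinned itineraries do not change, and the duration and the slack both fall by at least $\eps\sigma_g/5$.

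Apply \eqref{Eq:Key} to the reduced block. The menu contains a block with the reduced loads and with durations at most $(t_g-\eps\sigma_g/5)+\eps\sigma_g/5=t_g$.
\end{proof}

\section{Proof of Theorem \ref{Thm:Main}}
\label{Ap:Main}

\begin{proof}
Let $u=1/\eps$, and compute the menu for $q=2u^2+1$. Blocks with fewer groups are padded with empty groups. We write $\OPT$ for the optimal value. In each part, we divide an optimal plan into consecutive groups. We let $P_g$ and $T_g$ be the total load and duration of the first $g$ groups, with $P_0=T_0=0$.

\emph{Part (a).} Let $v^*=S(2\min_i|x_i|)$. Then $v^*\le\OPT$, and no individual can have satisfaction above $v^*$. If $v^*=0$, every plan is optimal. Otherwise, round $\min\{S,v^*\}$ down to multiples of $\eps v^*/N$. This lowers the value of any plan by at most $\eps\OPT$. After scaling, we may assume that $S$ takes values in $\{0,1,\dots,uN\}$, and $\OPT$ now refers to this function.

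Consider a sequence of nonempty blocks from the menu with total load at most $N$, and drive their groups in order. Credit each individual of a group with the value of $S$ at the time when the group ends. In a block that is preceded by total load $P$, cancel the first $P$ credits, or all of them if there are fewer. The \emph{estimate} of the sequence is the sum of the remaining credits.

Skipping repeated visits delays no one. At most $P$ individuals of the block are repeats, and the cancelled credits are the largest in the block. Serving the omitted individuals at the end adds nonnegative satisfaction. The resulting plan is therefore worth at least the estimate.

A sequence with the largest estimate can be found by dynamic programming. For each total load and each value of the estimate, we keep a sequence of least duration and extend it by every block of the menu. This is valid because, for a given preceding load, a block earns no less when it starts earlier. There are $O(N^3)$ states.

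It remains to find a sequence with a large estimate. Let group $g$ of the optimal plan be the longest run of next routes with total load at most $\eps P_{g-1}$. If this run is empty, let the group be the next route alone. During a group with several routes, the number of delivered individuals is at most $(1+\eps)P_{g-1}$. During a group with one route, it equals $P_{g-1}$. So at every time, the number of delivered individuals is at most $1+\eps$ times the load of the completed groups. Since $S$ is a sum of indicator functions of initial time intervals,
\begin{equation}
\sum_gn_gS(T_g)\ge\frac{\OPT}{1+\eps}.
\label{Eq:Grouped}
\end{equation}

By construction, $P_{g+1}>(1+\eps)P_{g-1}$. Since $(1+\eps)^u\ge2$, we have $P_g\ge2P_{g-2u}$. Summing over the group indices $g$ that are positive multiples of $2u$ gives
\[
\sum_gP_gS(T_g)\le2\sum_g(P_g-P_{g-2u})S(T_g)\le2\,\OPT .
\]
These indices fall into $u$ residue classes modulo $2u^2$. One class $I$ satisfies $\sum_{g\in I}P_gS(T_g)\le2\eps\OPT$. Cut the plan after each group in $I$. This gives blocks of at most $2u^2$ groups, and we replace each of them according to Theorem \ref{Thm:Menu}(a).

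Group $g$ now ends no later than $T_g$, so each of its credits is at least $S(T_g)$. We lower these credits to $S(T_g)$, which cannot increase the estimate. In the block that follows $g\in I$, at most $P_g$ credits are cancelled, and each lowered credit is at most $S(T_g)$. By \eqref{Eq:Grouped}, the estimate is at least
\[
(1-\eps)\sum_gn_gS(T_g)-2\eps\OPT\ge(1-4\eps)\OPT .
\]
Including the rounding of $S$, the plan attains at least $1-5\eps$ times the original optimum.

\emph{Part (b).} Let $\Omega(P)=\sum_{r>P}\omega_r$, which is non-increasing. If $F(t)$ is the number of individuals delivered by time $t$, the objective equals $\int_0^\infty\Omega(F(t))\,dt$.

Consider a sequence of blocks from the menu whose loads increase and end at $N$. Suppose that a block follows one of load $P$, where $P=0$ for the first block. While its $j$th group is driven, at least $\max\{P,\,n_1+\dots+n_{j-1}\}$ distinct individuals have been delivered. Define the estimate of this block as
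\[
\sum_{j=1}^qt_j\,\Omega\big(\max\{P,\,n_1+\dots+n_{j-1}\}\big).
\]
After repeated visits are skipped, the objective value is at most the sum of these estimates. Minimizing the sum is a shortest path problem on $P\in\{0,\dots,N\}$.

Now let group $g$ of the optimal plan be the longest run of next routes with total duration at most $\eps T_{g-1}$, or the next route alone if this run is empty. Each group ends by $1+\eps$ times the arrival time of any of its individuals. Hence
\[
\sum_gt_g\,\Omega(P_{g-1})\le(1+\eps)\OPT .
\]
As before, $T_g\ge2T_{g-2u}$. Summing over the positive multiples $g$ of $2u$ gives
\[
\sum_gT_g\,\Omega(P_g)\le2\sum_g(T_g-T_{g-2u})\,\Omega(P_g)\le2\,\OPT .
\]
So one residue class $I$ modulo $2u^2$ satisfies $\sum_{g\in I}T_g\Omega(P_g)\le2\eps\OPT$. Cut the plan after each group in $I$. At the front of the block that follows $g\in I$, insert one more group consisting of all routes of groups $1,\dots,g$. It has load $P_g$ and duration $T_g$.

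The blocks now have at most $q$ groups, and their loads increase to $N$. Replace each of them according to Theorem \ref{Thm:Menu}(b). The sum of the estimates is at most
\[
(1+\eps)\Big(\sum_gt_g\,\Omega(P_{g-1})+\sum_{g\in I}T_g\,\Omega(P_g)\Big)\le(1+\eps)(1+3\eps)\OPT\le(1+7\eps)\OPT .
\]
Running both algorithms with $\eps/7$ in place of $\eps$ completes the proof.
\end{proof}

\end{document}
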